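# No Spurious Local Minima in MMD-Penalized Optimal Transport with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport map between two sampled distributions can be trained by minimizing the transport cost plus a multiple of the squared maximum mean discrepancy (MMD). This loss is nonconvex, and the existing guarantees concern its global minimizers. We describe its local minimizers on the flat torus of any dimension $d\ge2$, for Matérn kernels with a fixed small bandwidth. For smooth positive densities, which need not be close or log-concave, and for a polynomially wide range of penalty weights, every local minimizer is global with high probability, and all minimizers agree on the samples. With a suitable weight they estimate the optimal map and its inverse at the minimax rate, up to a logarithm when $d=2$. Perturbed gradient descent on the outputs finds them in polynomially many steps. For an arbitrary source distribution, all local minimizers still converge to the optimal plan. This last statement fails for the Gaussian kernel.

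**Key words.** Optimal Transport, Maximum Mean Discrepancy, Normalizing Flow, Nonconvex Optimization, Minimax Estimation.

**MSC codes.** 49Q22, 62G05, 90C26

## 1. Introduction

Many tasks in generative modeling and domain adaptation ask for a map between two distributions $p$ and $q$ that are known only through samples. Optimal transport (OT) singles out one such map. A direct way to learn it is to minimize the transport cost and penalize the mismatch between the transported samples and the target samples.

Xiong, Ding and Zhang [1] follow this route in SyMOT-Flow. They train an invertible network and measure the mismatch in both directions by the MMD [2]. They also study the limit of global minimizers of the population loss as the penalty weight $\lambda$ grows, and they assume that the solution computed from samples is close to the population solution. Saito and Nakano [3] give a consistency result for the one-directional loss, and a recovery theorem for another bidirectional objective appears in [4]. These results all require global, or nearly global, minimization.

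Training provides a local minimizer at best, and the difference matters. Fix $n$ samples on each side and let $\lambda\to\infty$. Then each of the $n!$ matchings carries a local minimizer (Section 5.2). All of them fit the data, although almost all pair the wrong points. The main question about the method is therefore whether the transport cost can repair a wrong pairing through local moves.

On the statistical side, Hütter and Rigollet [5] showed that the minimax squared error for $\alpha$-smooth OT maps is $n^{-2\alpha/(2\alpha+d-2)}$, up to logarithms. Estimators with statistical guarantees use the semi-dual problem [5, 6], optimal transport between density estimates [7], or kernel sums of squares [8]. On the optimization side, Dumont, Lacombe and Vialard [9] prove convergence of a flow that is constrained to gradients of convex functions. Their result is at the population level and requires a convex divergence, such as the relative entropy to a log-concave target. For the MMD without a transport cost [10], Boufadène and Vialard [11] exclude spurious local minima for the Coulomb kernel. Chizat, Colombo, Colombo and Fernández-Real [12] prove global convergence for that kernel and local convergence for smoother Sobolev kernels. Results on the MMD alone concern the transported distribution, so they cannot distinguish a correct pairing from a wrong one.

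In this paper we answer the question for the empirical loss, with no convexity or smoothness constraint on the outputs. We work on the torus, with a smooth positive target density and a Matérn kernel whose reproducing kernel Hilbert space (RKHS) is $H^{m+1}$.

- For an **arbitrary source** and $1\ll\lambda\ll n$, all approximate local minimizers converge to the optimal plan (Theorem 4.2).
- For a **smooth positive source** and $C\le\lambda\le c\,n^{2m/(2m+d)}$, every local minimizer is global with high probability. This range contains a weight that attains the minimax rate, up to a logarithm if $d=2$ (Theorem 4.4 and Corollary 4.5).
- **Gradient descent** on the outputs converges to this minimizer from almost every start. Its perturbed version needs polynomially many steps (Corollary 4.6).
- For the **Gaussian kernel** the first statement is false (Section 5.1).

To our knowledge, these are the first guarantees for all local minimizers of this loss.

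The proof studies a function $\psi$, built from the MMD witness, whose gradient sends each output back to its input. Local minimality makes $D^2\psi$ almost nonnegative at the outputs, while global minimality follows if $\psi$ is convex everywhere. Two arguments close this gap. First, Gårding's inequality shows that the Hessian at the outputs is, on average, no larger than it is between them. Second, a volume estimate in configuration space shows that all local minimizers satisfy an averaged Monge–Ampère inequality.

Several ingredients adapt known ideas. The volume estimate is a one-sided variant of the Kac–Rice formula [13], and a related use of the joint density of all particles appears in [14]. Lemma 2.2 is a variable-scale version of the sampling inequalities of scattered data approximation [15]. The last step of Theorem 4.4 follows the stability arguments of [5, 7].

Section 2 collects definitions and lemmas, and Section 3 sets up the loss. Section 4 proves the main results. Section 5 shows what happens when the kernel or the weight is changed, and Section 6 concludes.

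## 2. Definitions and Lemmas

Let $d\ge2$ and $\Omega=\mathbb R^d/\mathbb Z^d$. Functions on $\Omega$ are identified with periodic functions on $\mathbb R^d$. Fix $B>0$, an integer $m$ and a non-integer $\alpha$ with
$$2m>d+1,\qquad m+2<\alpha<2m. \tag{2.1}$$
Every non-integer $\alpha>4+d/2$ is allowed, with $m=\lfloor\alpha\rfloor-2$.

Let $\mathcal P$ be the set of probability densities $q$ with $\|\log q\|_{C^{\alpha-1}}\le B$. It is compact in $C^{m+1}$. We write $\|\cdot\|_j$ for the norm of $H^j(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the pairing of $H^m$ with $H^{-m}$. Constants $c,C>0$ depend only on $d,m,\alpha,B$ and the bandwidth $h$ introduced below. Further dependence is shown by a subscript.

We use the following standard facts. The space $H^m$ embeds in $C^0$, so finite measures belong to $H^{-m}$. Moreover,
$$\|fg\|_m\le C\big(\|f\|_\infty\|g\|_m+\|g\|_\infty\|f\|_m\big),\qquad \|g\|_{m+1}\le\varepsilon\|g\|_{m+2}+C_\varepsilon\|g\|_{L^1}. \tag{2.2}$$
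On a ball $U$ of radius $r\le1/4$, every $g\in H^m$ admits a polynomial $P$ of degree less than $m$ with
$$\sup_U|g-P|\le Cr^{m-d/2}\|D^mg\|_{L^2(U)}. \tag{2.3}$$
Consequently,
$$\sup_U|g|\le \frac{C}{|U|}\int_U|g|+Cr^{m-d/2}\|D^mg\|_{L^2(U)}. \tag{2.4}$$

### 2.1. Maximum Mean Discrepancy (MMD)

For $0<h\le1$, the periodic Matérn kernel is $k(x-y)$, where
$$k(x)=\sum_{\xi\in\mathbb Z^d}\big(1+4\pi^2h^2|\xi|^2\big)^{-(m+1)}e^{2\pi i\xi\cdot x}.$$
By (2.1), $k\in C^3$. By symmetry, $\nabla k(0)=0$ and $D^2k(0)=-\kappa I$ for some $\kappa>0$. Convolution with $k$ inverts the isomorphism
$$A=(1-h^2\Delta)^{m+1}:H^{m+2}\to H^{-m}.$$
The RKHS $\mathcal H$ is $H^{m+1}$ with an equivalent norm, and
$$\mathrm{MMD}(\mu,\nu)=\|k*(\mu-\nu)\|_{\mathcal H}\le2\sqrt{k(0)}.$$

The first lemma is a form of Gårding's inequality.

**Lemma 2.1.** *Let $M$ be a symmetric matrix field and $b$ a vector field, both with $C^m$ norm at most $K$. Suppose $M\succeq aI$ with $a\ge0$. Then for $w\in H^{m+2}$,*
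$$\langle M:D^2w+b\cdot\nabla w,\,Aw\rangle\le-a\,h^{2m+2}\|D^{m+2}w\|_0^2+C_K\|w\|_{m+1}\|w\|_{m+2}.$$
*If $a>0$, the right side is at most $-c_a\|w\|_{m+2}^2+C_{a,K}\|w\|_{L^1}^2$.*

*Proof.* By density we may assume that $w$ is smooth. Discard terms bounded by $C_K\|w\|_{m+1}\|w\|_{m+2}$. These include the contributions of $b$ and of the lower-order part of $A$. What remains is
$$-h^{2m+2}\int D^m(M:D^2w)\cdot\Delta D^mw.$$
Terms in which a derivative falls on $M$ can also be discarded. For each component $v$ of $D^mw$, two integrations by parts then replace $\int(M:D^2v)\Delta v$ by
$$\sum_l\int M\nabla\partial_lv\cdot\nabla\partial_lv\ \ge\ a\|D^2v\|_0^2.$$
The last assertion follows from (2.2) and Young's inequality. ∎

Put $\Phi(s)=\sqrt{1+s^2}-1$ for $s\ge0$. This function is comparable to $\min(s,s^2)$. Both $\Psi(s)=s$ and $\Psi=\Phi$ are convex, increasing and $1$-Lipschitz, vanish at $0$, and satisfy $\Psi(as)\le a^2\Psi(s)$ for $a\ge1$.

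The next lemma compares averages over a point cloud with Lebesgue averages. It needs no bound on the size of individual holes or clusters.

**Lemma 2.2.** *There is $\delta_0>0$ with the following property. Let $q\in\mathcal P$, and let $\mu$ be a probability measure with $\|\mu-q\|_{-m}\le\delta\le\delta_0$. Let $\nu,\nu'$ be $\mu$ and Lebesgue measure, in either order. Then for both choices of $\Psi$ and every vector- or matrix-valued $g\in H^m$,*
$$\int\Psi(|g|)\,d\nu\le C\int\Psi(|g|)\,d\nu'+C\delta\|g\|_m.$$

*Proof.* We may assume $\delta>0$. Since $\mu-q$ annihilates constants, there is a tensor field $F$ with $\|F\|_0\le C\delta$ and $\langle\varphi,\mu-q\rangle=\int F\cdot D^m\varphi$. Set
$$W=|F|^2+\delta^2,\qquad R(y,r)=r^{-2m-d}\int_{|y'-y|\le r}W.$$
The function $R(y,\cdot)$ is continuous and tends to infinity as $r\to0$.

Let $\varepsilon\le1$ be chosen below, and take $\delta_0$ so small that $R<\varepsilon^2$ for $r\in[1/8,1/4]$. For each $y$, let $r=r(y)<1/8$ be the largest radius with $R(y,r)=\varepsilon^2$, and let $U$ be the corresponding closed ball. Then $R(y,2r)\le\varepsilon^2$. For $\varphi$ supported in the doubled ball, this gives
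$$|\langle\varphi,\mu-q\rangle|\le C\varepsilon\, r^{m+d/2}\|D^m\varphi\|_0.$$

Taking for $\varphi$ a cutoff equal to one on $U$ gives $\mu(U)\le Cr^d$. Next take $\varphi=\theta|P|^2$, where $\deg P<m$ and $0\le\theta\le1$ is a rescaled bump function supported in $U$. Equivalence of norms on polynomials gives
$$\int\theta|P|^2d\mu\ge(c-C\varepsilon)\,r^d\sup_U|P|^2.$$
Fix $\varepsilon$ small. Then $\mu(U)\ge cr^d$ and $\sup_U|P|\le Cr^{-d}\int_U|P|\,d\mu$.

By (2.3), inequality (2.4) therefore also holds with the $\mu$-average in place of the Lebesgue average. Apply $\Psi$ to (2.4) with the $\nu'$-average, use Jensen's inequality, and multiply by $\nu(U)$. We get
$$\int_U\Psi(|g|)\,d\nu\le C\int_U\Psi(|g|)\,d\nu'+Cr^{m+d/2}\|D^mg\|_{L^2(U)}.$$
Here $r^{m+d/2}=\varepsilon^{-1}(\int_UW)^{1/2}$. By the Besicovitch theorem, a countable family of these balls covers $\Omega$ with bounded overlap. Summing and using the Cauchy–Schwarz inequality proves the lemma, because $\int W\le C\delta^2$. ∎

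### 2.2. Optimal Transport (OT)

The cost is $\frac12\mathrm{dist}(x,y)^2$ on $\Omega$. We use the periodic Brenier theorem and Caffarelli's regularity theorem, as given in [16] and [7, Section 2.2].

**Lemma 2.3.** *Let $q\in\mathcal P$ and let $p$ be a probability measure. There is a unique periodic function $u^*$ of mean zero such that $\psi^*=\frac12|\cdot|^2+u^*$ is convex and $(\nabla\psi^*)_\sharp q=p$. The unique optimal plan between $p$ and $q$ is $(\nabla\psi^*,\mathrm{id})_\sharp q$. If also $p\in\mathcal P$, then*
$$\|u^*\|_{C^{\alpha+1}}\le C,\qquad cI\preceq D^2\psi^*\preceq CI,\qquad p(\nabla\psi^*)\det D^2\psi^*=q. \tag{2.5}$$

We call $u^*$ the *potential* of $(p,q)$. If $p,q\in\mathcal P$, the optimal map from $p$ to $q$ is $T^*=(\nabla\psi^*)^{-1}$. In this case put
$$M=(D^2\psi^*)^{-1},\qquad b=(\nabla\log p)\circ\nabla\psi^*.$$
Both fields are bounded in $C^m$ by (2.1). We have $qM=p(\nabla\psi^*)\operatorname{cof}D^2\psi^*$, and the cofactor matrix is divergence free. Hence the linearized Monge–Ampère operator is
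$$\mathcal Dw:=M:D^2w+b\cdot\nabla w=q^{-1}\nabla\cdot(qM\nabla w). \tag{2.6}$$
In particular, $\int q\,\mathcal Dw=0$.

## 3. Our method

### 3.1. Loss function

Let $\hat p$ and $\hat q$ be the empirical measures of $x_1,\dots,x_N$ and $z_1,\dots,z_{N'}$. Up to normalization and an additive constant, the training loss of [1] is
$$\mathcal J(T)=\frac1{2N}\sum_i\mathrm{dist}(x_i,Tx_i)^2+\frac1{2N'}\sum_j\mathrm{dist}(T^{-1}z_j,z_j)^2+\frac\lambda2\Big[\mathrm{MMD}^2(T_\sharp\hat p,\hat q)+\mathrm{MMD}^2(\hat p,T^{-1}_\sharp\hat q)\Big].$$
Its forward half depends only on the outputs $y_i=T(x_i)$. Lifting all points to $\mathbb R^d$, we write it as
$$L(\mathbf y)=\frac1{2N}\sum_i|y_i-x_i|^2+\frac\lambda2\mathrm{MMD}^2(\mu,\hat q),\qquad \mu=\frac1N\sum_i\delta_{y_i}.$$
The backward half $L'$ is defined by exchanging the two samples.

To each configuration $\mathbf y\in\mathbb R^{Nd}$ we attach
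$$u=\lambda\,k*(\mu-\hat q),\qquad \psi=\tfrac12|\cdot|^2+u,\qquad G(\mathbf y)=\big(\nabla\psi(y_i)\big)_{i\le N}.$$
Thus $u$ is the scaled witness function, and it has mean zero. Differentiation gives $N\nabla L=G(\mathbf y)-\mathbf x$. The Hessian $N\nabla^2L=DG$ has blocks
$$(DG)_{ij}=\delta_{ij}D^2\psi(y_i)-\frac\lambda N D^2k(y_i-y_j). \tag{3.1}$$
In operator norm, $\|DG\|\le1+C\lambda$ and $DG$ is $C\lambda$-Lipschitz. The map $G$ descends to $\Omega^N$, and it does not depend on $\mathbf x$.

**Definition 3.1.** For $\tau\ge0$, a configuration $\mathbf y$ is *$\tau$-stable* if
$$|G(\mathbf y)-\mathbf x|\le\tau\sqrt N,\qquad DG(\mathbf y)\succeq-\tau I,\qquad L(\mathbf y)\le\bar L:=d+2\lambda k(0).$$

The last condition only excludes lifts that wind far around the torus. It holds whenever each $y_i$ is a lift nearest to $x_i$, and it holds at global minimizers. The diagonal blocks in (3.1) show that a $\tau$-stable configuration satisfies
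$$D^2\psi(y_i)\succeq-(\tau+\kappa\lambda/N)I\quad\text{for all }i. \tag{3.2}$$

### 3.2. Invertible maps

We call a diffeomorphism $T$ a local minimizer of $\mathcal J$ if it minimizes $\mathcal J$ among diffeomorphisms that are uniformly close to it, together with their inverses.

**Lemma 3.2.** *Suppose the $x_i$ are distinct and the $z_j$ are distinct. If $T$ is a local minimizer of $\mathcal J$, then the nearest lifts of $(Tx_i)_i$ and $(T^{-1}z_j)_j$ are $0$-stable for $L$ and $L'$, respectively.*

*Proof.* Take small disjoint balls $U_i$ centered at $y_i=Tx_i$ that contain no $z_j$, except possibly at the center. Let $y_i',a_i\in U_i\setminus\{y_i\}$. Since $d\ge2$, there is a diffeomorphism $g$ supported in these balls with $g(y_i)=y_i'$ and $g(a_i)=y_i$.

The map $g\circ T$ has outputs $y_i'$. Its inverse sends $z_j$ to $T^{-1}a_i$ if $z_j=y_i$, and to $T^{-1}z_j$ if $z_j$ is not a center. Letting $a_i\to y_i$ shows that $\mathbf y$ locally minimizes the forward half of $\mathcal J$. The function $L$ dominates that half and equals it at the nearest lifts, so $\mathbf y$ is $0$-stable. The backward half is symmetric. ∎

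## 4. Theoretical Analysis

The results below use the following assumption.

**Assumption A.** The target density $q$ belongs to $\mathcal P$. The bandwidth $h$ is fixed and is at most the number $h_0=h_0(d,m,\alpha,B)$ of Lemma 4.1.

In particular, the bandwidth does not shrink with the sample size. Its smallness is used only to exclude configurations that fail to fit the target at all.

**Lemma 4.1.** *There is $h_0>0$ such that the following holds for $h\le h_0$ and $q\in\mathcal P$. If $\mu$ is a probability measure and $f=k*(\mu-q)$ satisfies $\nabla f=0$ and $\Delta f\ge0$ on $\operatorname{supp}\mu$, then $\mu=q$.*

*Proof.* In this proof, constants do not depend on $h$. Since $\mu=q+Af$, every $g\in H^m$ satisfies
$$\int g\,d\mu=\int g\,(q+f)-\sum_{j=1}^{m+1}\binom{m+1}{j}h^{2j}\int D^{j-1}g\cdot D^{j-1}\Delta f.$$
Put $E^2=\sum_{j=0}^{m+1}h^{2j}\|D^{j+1}f\|_0^2$. For $1\le j\le m+1$ we have
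$$\|D^{j-1}\Delta f\|_0=\|D^{j+1}f\|_0,\qquad h^{2j}\|f\|_j\|D^{j+1}f\|_0\le ChE^2.$$

Taking $g=\Delta f/q$ and using the Leibniz rule gives
$$0\le-cE^2+ChE^2+C\|f\|_0E.$$
Thus $E\le C\|f\|_0$ for small $h$. Taking $g=v\cdot\nabla f$, with $v$ a smooth vector field, then gives
$$\Big|\int(q+f)\,v\cdot\nabla f\Big|\le C_v\,h\|f\|_0^2. \tag{4.1}$$

Suppose the lemma fails along a sequence $h\to0$, so that $a=\|f\|_0>0$. The functions $f/a$ are bounded in $H^1$. Along a subsequence, $f/a\to\varphi$ strongly in $L^2$ and weakly in $H^1$, $q\to q_\infty$ uniformly, and $a/(1+a)\to\theta\in[0,1]$. Dividing (4.1) by $a(1+a)$ and passing to the limit gives
$$\big((1-\theta)q_\infty+\theta\varphi\big)\nabla\varphi=0.$$
The first factor is positive where $\varphi>0$, so $\max(\varphi,0)$ is constant. This contradicts $\int\varphi=0$ and $\|\varphi\|_0=1$. ∎

From now on, write $\zeta=\hat q-q$ and $\delta=\|\mu-q\|_{-m}$. The definition of $u$ gives, for $g\in H^m$,
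$$\int g\,d\mu=\int gq+\lambda^{-1}\langle g,Au\rangle+\langle g,\zeta\rangle,\qquad \delta\le C\lambda^{-1}\|u\|_{m+2}+\|\zeta\|_{-m}. \tag{4.2}$$

The first theorem is deterministic and assumes nothing about the source points.

**Theorem 4.2.** *Under Assumption A, consider a sequence of problems with arbitrary source points and arbitrary probability measures $\hat q$, such that*
$$\lambda\to\infty,\qquad\lambda/N\to0,\qquad\lambda\|\hat q-q\|_{-m}^2\to0,\qquad\tau\to0.$$
*Suppose $\hat p\to p_\infty$ and $q\to q_\infty$ weakly. Then for every choice of $\tau$-stable configurations:*

1. *$\lambda\,\mathrm{MMD}^2(\mu,\hat q)\to0$;*
2. *$u$ converges in $W^{1,1}$ to the potential of $(p_\infty,q_\infty)$;*
3. *$\frac1N\sum_i\delta_{(x_i,y_i)}$ converges weakly on $\Omega^2$ to the optimal plan between $p_\infty$ and $q_\infty$.*

For independent samples, $\|\hat q-q\|_{-m}^2$ is of order $1/N'$. The hypothesis on $\lambda$ then reads $1\ll\lambda\ll\min(N,N')$.

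*Proof.* The limits are unique, so we may pass to subsequences.

*Step 1: the target is fitted.* Let $\mu\to\mu_\infty$ weakly. Then $u/\lambda\to f=k*(\mu_\infty-q_\infty)$ in $C^2$. By (3.2), $D^2f\succeq0$ on $\operatorname{supp}\mu_\infty$. Also
$$\int|\nabla u|^2d\mu\le2\tau^2+4\bar L=O(\lambda),$$
so $\nabla f=0$ there. Lemma 4.1 gives $f=0$. Hence $\|u\|_{L^1}=o(\lambda)$.

*Step 2: compactness of $u$.* Eventually $D^2u(y_i)\succeq-2I$ for all $i$, so $|D^2u|\le\Delta u+C$ on $\operatorname{supp}\mu$. Apply (4.2) to $g=\Delta u/q$, for which $\int gq=0$. Lemma 2.1 gives
$$c\int|D^2u|\,d\mu-C\le\int\frac{\Delta u}{q}\,d\mu\le-\frac c\lambda\|u\|_{m+2}^2+\frac C\lambda\|u\|_{L^1}^2+C\|u\|_{m+2}\|\zeta\|_{-m}.$$
By Young's inequality,
$$Y:=\int|D^2u|\,d\mu+\frac1\lambda\|u\|_{m+2}^2\le C+\frac C\lambda\|u\|_{L^1}^2. \tag{4.3}$$
Step 1 gives $Y=o(\lambda)$, so $\delta\le C\sqrt{(Y+1)/\lambda}\to0$. The Poincaré inequality and Lemma 2.2 now yield
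$$\|u\|_{W^{2,1}}\le C\|D^2u\|_{L^1}\le C\int|D^2u|\,d\mu+C\delta\|u\|_{m+2}\le C(Y+1).$$
Use this for one factor $\|u\|_{L^1}$ in (4.3), and Step 1 for the other. We find $Y\le C+o(1)(Y+1)$, so $Y\le C$. Together with (2.2), this gives
$$\|u\|_{W^{2,1}}\le C,\qquad\|u\|_{m+2}\le C\sqrt\lambda,\qquad\delta\le C/\sqrt\lambda,\qquad\|u\|_{m+1}=o(\sqrt\lambda). \tag{4.4}$$
Assertion 1 follows, since $\lambda\,\mathrm{MMD}^2(\mu,\hat q)=\|u\|_{\mathcal H}^2/\lambda$. Along a subsequence, $u\to u_\infty$ in $W^{1,1}$.

*Step 3: convexity of the limit.* Fix a unit vector $e$ and a smooth function $\chi\ge0$. Take $g=\chi\,\partial_e^2u/q$ in (4.2), and use Lemma 2.1 with the matrix field $(\chi/q)\,e\otimes e$ and $a=0$. By (3.2),
$$-(1+o(1))\int\frac\chi q\,d\mu\le\int u\,\partial_e^2\chi+\frac{C_\chi}\lambda\|u\|_{m+1}\|u\|_{m+2}+C_\chi\|u\|_{m+2}\|\zeta\|_{-m}.$$
The last two terms vanish by (4.4). Hence $\int\chi+\int u_\infty\partial_e^2\chi\ge0$, which says that $\psi_\infty=\frac12|\cdot|^2+u_\infty$ is convex.

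*Step 4: the plan.* For any sequence of vector fields $v$ bounded in $H^m$, Lemma 2.2 and (4.4) give
$$\int|\nabla u-v|\,d\mu\le C\|\nabla u-v\|_{L^1}+o(1). \tag{4.5}$$
For a Lipschitz function $\varphi$ on $\Omega^2$ and a fixed smooth $v$, stability gives
$$\frac1N\sum_i\varphi(x_i,y_i)=\int\varphi\big(y+v(y),y\big)\,d\mu(y)+O_\varphi\Big(\tau+\int|\nabla u-v|\,d\mu\Big).$$
Pass to the limit, and then let $v\to\nabla u_\infty$ in $L^1$. The plans converge to $(\nabla\psi_\infty,\mathrm{id})_\sharp q_\infty$, whose first marginal must be $p_\infty$. Lemma 2.3 gives assertions 2 and 3. ∎

Theorem 4.2 leaves room for many local minimizers that differ at small scales. The next lemma is the tool that excludes them when the source points are random. It says that, with high probability, every stable configuration satisfies one side of the Monge–Ampère equation (2.5) on average.

**Lemma 4.3.** *Let $p,q\in\mathcal P$, let $\hat q$ be fixed, and let the $x_i$ be independent with density $p$. Suppose $N\ge16$ and $1\le\lambda\le cN$, and put $\epsilon_N=(\kappa\lambda+2)/N$. For $t\ge1$, with probability at least $1-e^{-t}$, every $N^{-6}$-stable configuration satisfies*
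$$\int\Big[\log\det(D^2\psi+\epsilon_NI)+\log p(\nabla\psi)-\log q\Big]d\mu\ge-\frac{t+C}N. \tag{4.6}$$

*Proof.* Take $c$ so small that $\|DG\|\le N$ and $DG$ is $N/4$-Lipschitz. Put $\rho=N^{-3}$ and $H=DG+I/N$. Let $\mathcal B_s$ be the centered ball of radius $s$ in $\mathbb R^{Nd}$. For $\mathbf y\in\Omega^N$, define
$$V(\mathbf y)=G(\mathbf y)+H(\mathbf y)\,\mathcal B_{\rho(1+1/N)}\subset\Omega^N.$$
This set has diameter $O(N^{-2})$. The logarithms of the product densities $p^{\otimes N}$ and $q^{\otimes N}$ are $C\sqrt N$-Lipschitz, and $(1+1/N)^{Nd}\le e^d$. Therefore
$$\mathbb P\big(\mathbf x\in V(\mathbf y)\big)\le C_1|\mathcal B_\rho|\,|\det H(\mathbf y)|\,p^{\otimes N}(G(\mathbf y)).$$
Define the deterministic set
$$\mathcal E=\big\{\mathbf y\in\Omega^N:\ C_1|\det H(\mathbf y)|\,p^{\otimes N}(G(\mathbf y))\le e^{-t}q^{\otimes N}(\mathbf y)\big\}.$$
Since $q^{\otimes N}$ integrates to one, the expected volume of $\{\mathbf y\in\mathcal E:\mathbf x\in V(\mathbf y)\}$ is at most $e^{-t}|\mathcal B_\rho|$. By Markov's inequality, with probability at least $1-e^{-t}$ this set contains no ball of radius $\rho$.

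Work on this event. Let $\mathbf y$ be $N^{-6}$-stable and let $|\mathbf y'-\mathbf y|\le\rho$. Then $DG(\mathbf y')\succeq-I/(2N)$, so
$$\|H(\mathbf y')^{-1}\|\le2N,\qquad\|H(\mathbf y')^{-1}DG(\mathbf y')\|\le1.$$
Taylor's formula gives
$$\big|\mathbf x-G(\mathbf y')-DG(\mathbf y')(\mathbf y-\mathbf y')\big|\le N^{-11/2}+N\rho^2/4\le\rho/(2N^2).$$
It follows that $\mathbf x\in V(\mathbf y')$ for every such $\mathbf y'$. Hence some such $\mathbf y'$ lies outside $\mathcal E$.

For this point, $0\prec H(\mathbf y')\preceq DG(\mathbf y)+2I/N$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). By (3.1),
$$\det H(\mathbf y')\le\prod_i\det\big(D^2\psi(y_i)+\epsilon_NI\big).$$
Finally, replacing $\mathbf y'$ by $\mathbf y$ changes $p^{\otimes N}\circ G$ and $q^{\otimes N}$ by bounded factors. Taking logarithms in the inequality that expresses $\mathbf y'\notin\mathcal E$ gives (4.6). ∎

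We can now prove the main result. Put $v_\lambda=\lambda^{(d-2)/(2m)}$ if $d\ge3$, and $v_\lambda=\log\lambda$ if $d=2$.

**Theorem 4.4.** *Under Assumption A, let $p\in\mathcal P$, and let $x_i\sim p$ and $z_j\sim q$ be independent samples. Put $n=\min(N,N')$. There are constants $c_0,C_0$ such that, if $t\ge1$ and*
$$C_0\le\lambda\le c_0\,(n/t)^{2m/(2m+d)}, \tag{4.7}$$
*then the following statements hold with probability at least $1-5e^{-t}$.*

1. *The loss $L$ has a unique global minimizer $\hat{\mathbf y}$. Every $\tau$-stable configuration with $\tau\le N^{-6}$ satisfies $|\mathbf y-\hat{\mathbf y}|\le C\tau\sqrt N$. In particular, $\hat{\mathbf y}$ is the only $0$-stable configuration.*
2. *The function $\hat\psi$ attached to $\hat{\mathbf y}$ satisfies $cI\preceq D^2\hat\psi\preceq CI$ everywhere. Thus $\hat T=(\nabla\hat\psi)^{-1}$ is a diffeomorphism of $\Omega$ with $\hat T(x_i)=\hat y_i$.*
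3. *The errors satisfy*
$$\frac1N\sum_i|\hat y_i-T^*(x_i)|^2+\|\hat T-T^*\|_{L^2(p)}^2+\|\hat T^{-1}-(T^*)^{-1}\|_{L^2(q)}^2\le C\Big(\lambda^{-\alpha/m}+\frac{t\,v_\lambda}n\Big). \tag{4.8}$$

*Proof.* Set
$$\eta=\frac1\lambda+\frac{t\lambda}n,\qquad r=\lambda^{-1/(2m)},\qquad\omega=\eta\,r^{-d}.$$
Since $2m>d$, we can make $\omega$, and hence $\eta\le\omega$, as small as we wish by choosing $c_0$ and $C_0$. For functions and distributions of mean zero, define dual norms through Fourier coefficients:
$$a_\xi=|\xi|^2\big(1+|r\xi|^{2m}\big),\qquad|w|_\lambda^2=\sum_{\xi\ne0}a_\xi|w_\xi|^2,\qquad|\sigma|_*^2=\sum_{\xi\ne0}a_\xi^{-1}|\sigma_\xi|^2.$$
Then $|w|_\lambda^2$ is comparable to $\|\nabla w\|_0^2+\|w\|_{\mathcal H}^2/\lambda$, and $\sum_{\xi\neq0} a_\xi^{-1}\le Cv_\lambda$.

Let $y_i^*=T^*(x_i)$. These points are independent with density $q$, and we denote their empirical measure by $\mu^*$. Consider the mean of at least $n$ independent Hilbert-space vectors of squared norm at most $s$. By McDiarmid's inequality, its squared distance to its expectation is at most $Cst/n$ with probability at least $1-e^{-t}$. Thus, outside an event of probability $5e^{-t}$, the conclusion of Lemma 4.3 holds and
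$$\|\hat p-p\|_{-m}^2+\|\zeta\|_{-m}^2\le Ct/n,\qquad|\mu^*-q|_*^2+|\zeta|_*^2\le Ctv_\lambda/n. \tag{4.9}$$

The rest of the proof is deterministic. Let $\mathbf y$ be $\tau$-stable with $\tau\le N^{-6}\le\eta$. Put $w=u-u^*$ and
$$Z=\int\Phi(|\nabla w|)\,d\mu,\qquad X=\int\Phi(|D^2w|)\,d\mu+\frac1\lambda\|w\|_{m+2}^2+\eta.$$
By (4.2) and (4.9),
$$\|\lambda^{-1}Au^*+\zeta\|_{-m}\le C\sqrt{\eta/\lambda},\qquad\delta\le C\sqrt{X/\lambda}. \tag{4.10}$$

*Step 1: $\|w\|_{L^1}+Z\to0$ as $\eta\to0$, uniformly over all data satisfying (4.9).* Otherwise, take a sequence of counterexamples. Along a subsequence, $p\to p_\infty$ and $q\to q_\infty$, and $u^*$ converges in $C^{m+2}$ by (2.5). The limit of $u^*$ is the potential of $(p_\infty,q_\infty)$ by Lemma 2.3. Theorem 4.2 applies and gives $w\to0$ in $W^{1,1}$. Then (4.5) with $v=\nabla u^*$ gives $Z\to0$, a contradiction.

In particular, we may assume $\|w\|_{L^1}\le1$.

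*Step 2: $X\le C(Z+\eta)$.* For $s>-1$ we have $\log(1+s)\le s-c\,\Phi(|s|)$. Apply this at each $y_i$ to the eigenvalues of $M^{1/2}(D^2w+\epsilon_NI)M^{1/2}$, which exceed $-1$ by (3.2). This gives
$$\log\det(D^2\psi+\epsilon_NI)-\log\det D^2\psi^*\le M:D^2w-c\,\Phi(|D^2w|)+C\epsilon_N.$$
The first two derivatives of $\log p$ are bounded, so
$$\log p(\nabla\psi)-\log p(\nabla\psi^*)\le b\cdot\nabla w+C\,\Phi(|\nabla w|).$$
Add these inequalities and integrate against $\mu$. By (2.5) and (4.6),
$$c\int\Phi(|D^2w|)\,d\mu\le\int\mathcal Dw\,d\mu+CZ+C\eta.$$
Since $\int q\,\mathcal Dw=0$, identity (4.2), Lemma 2.1 and (4.10) give
$$\int\mathcal Dw\,d\mu=\frac1\lambda\langle\mathcal Dw,Aw\rangle+\langle\mathcal Dw,\lambda^{-1}Au^*+\zeta\rangle\le-\frac c\lambda\|w\|_{m+2}^2+C\eta.$$
This proves the claim. By Step 1 we may now assume $X\le1$ and $\delta\le\delta_0$. Lemma 2.2 and (4.10) then give
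$$\int\Phi(|D^2w|)\,dy\le CX. \tag{4.11}$$

*Step 3: $X\le C\eta$.* We estimate $Z$ by splitting $w$ into high and low frequencies. Let $w_\varepsilon=\theta_\varepsilon*w$, where $\theta_\varepsilon$ is a smooth probability density supported in a ball of radius $\varepsilon<1/4$. Jensen's inequality and (4.11) give
$$\int\Phi(|\nabla w-\nabla w_\varepsilon|)\,dy\le\int\Phi(\varepsilon|D^2w|)\,dy\le C\varepsilon X.$$
By (2.2) and (4.10),
$$\delta\|w\|_{m+1}\le C\sqrt{X/\lambda}\,\big(\varepsilon\sqrt{\lambda X}+C_\varepsilon\big)\le C\varepsilon X+C_\varepsilon\eta.$$
Hence Lemma 2.2, applied to $\nabla w$, yields
$$Z\le C\varepsilon X+C\|\nabla w_\varepsilon\|_\infty^2+C_\varepsilon\eta. \tag{4.12}$$

Each value of a component of $\nabla w_\varepsilon$ has the form $\int w\varphi$, where $\varphi$ has mean zero and $\|\varphi\|_{C^\alpha}\le C_\varepsilon$. Solve
$$-\nabla\cdot(qM\nabla v)=\varphi,\qquad\int v=0.$$
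Schauder estimates give $\|v\|_{C^\alpha}\le C_\varepsilon$, and $\int w\varphi=\int qM\nabla v\cdot\nabla w$.

Put $g=v\circ T^*$. Then $\|g\|_{C^\alpha}\le C_\varepsilon$, $\int gp=\int vq$, and $(\nabla g)\circ\nabla\psi^*=M\nabla v$. Taylor's formula gives
$$g(\nabla\psi)=v+M\nabla v\cdot\nabla w+O_\varepsilon\big(\Phi(|\nabla w|)\big).$$
Stability gives $\int g(\nabla\psi)\,d\mu=\int g\,d\hat p+O_\varepsilon(\tau)$. Therefore
$$\Big|\int M\nabla v\cdot\nabla w\,d\mu\Big|\le C_\varepsilon\big(Z+\tau+\|\hat p-p\|_{-m}+\delta\big)\le C_\varepsilon(Z+\sqrt\eta).$$
Replacing $\mu$ by $q$ on the left costs at most $C_\varepsilon\delta\|w\|_{m+1}\le C_\varepsilon X$. With Step 2 we obtain $\|\nabla w_\varepsilon\|_\infty\le C_\varepsilon(Z+\sqrt\eta)$, and (4.12) becomes
$$Z\le C\varepsilon Z+C_\varepsilon Z^2+C_\varepsilon\eta.$$
Fix $\varepsilon$ with $C\varepsilon\le1/4$. By Step 1, $C_\varepsilon Z\le1/4$ when $\eta$ is small. Thus $Z\le C\eta$ and $X\le C\eta$.

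*Step 4: convexity everywhere.* On any ball of radius $r$, Jensen's inequality and (4.11) bound the average of $|D^2w|$ by $C\sqrt\omega$. Also
$$r^{m-d/2}\|w\|_{m+2}\le Cr^{m-d/2}\sqrt{\lambda\eta}=C\sqrt\omega.$$
By (2.4), $\|D^2w\|_\infty\le C\sqrt\omega$. For small $\omega$, (2.5) then gives $cI\preceq D^2\psi\preceq CI$ on all of $\mathbb R^d$.

Let $\mathbf y'$ be any configuration, with empirical measure $\mu'$. Expanding the squared MMD gives
$$\begin{aligned}L(\mathbf y')-L(\mathbf y)&=\frac1N\sum_i\big[\psi(y_i')-\psi(y_i)-x_i\cdot(y_i'-y_i)\big]+\frac\lambda2\mathrm{MMD}^2(\mu',\mu)\\&\ge\frac c{N}|\mathbf y'-\mathbf y|^2-\frac\tau{\sqrt N}|\mathbf y'-\mathbf y|.\end{aligned}$$
Since $L$ is coercive, global minimizers exist, and they are $0$-stable. Taking $\mathbf y'$ to be one of them proves assertions 1 and 2.

*Step 5: the rate.* Take $\mathbf y=\hat{\mathbf y}$ and put $S=\frac1N\sum_i|y_i-y_i^*|^2$. We have $\nabla\psi(y_i)=x_i=\nabla\psi^*(y_i^*)$. Add the convexity inequality for $\psi$ at $y_i$ to the strong convexity inequality for $\psi^*$ at $y_i^*$. This gives $c|y_i-y_i^*|^2\le w(y_i^*)-w(y_i)$. Averaging and using $\mu-\hat q=\lambda^{-1}Au$, we find
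$$cS+\lambda^{-1}\|w\|_{\mathcal H}^2\le\langle w,\ \mu^*-\hat q-\lambda^{-1}Au^*\rangle. \tag{4.13}$$

Next, $|\nabla w(y_i)|=|\nabla\psi^*(y_i^*)-\nabla\psi^*(y_i)|\le C|y_i-y_i^*|$. By (2.4), $\|\nabla w\|_\infty\le Cr^{-d/2}|w|_\lambda$. Also $\|w\|_{m+1}\le C\sqrt\lambda\,|w|_\lambda$ and $\delta\le C\sqrt{\eta/\lambda}$. The product estimate in (2.2) therefore gives
$$\|\nabla w\|_0^2\le C\int|\nabla w|^2d\mu+C\delta\|\nabla w\|_\infty\|w\|_{m+1}\le CS+C\sqrt\omega\,|w|_\lambda^2.$$
For small $\omega$, combining this with (4.13) and Young's inequality yields
$$S+|w|_\lambda^2\le C|\mu^*-\hat q|_*^2+C|\lambda^{-1}Au^*|_*^2.$$

The first term is at most $Ctv_\lambda/n$ by (4.9). For the second, the $C^{\alpha+1}$ bound gives $\sum_{2^j\le|\xi|<2^{j+1}}|\xi|^2|u^*_\xi|^2\le C2^{-2j\alpha}$. Since $m<\alpha<2m$,
$$|\lambda^{-1}Au^*|_*^2\le C\sum_{j\ge0}2^{-2j\alpha}\min\big\{(2^jr)^{4m},(2^jr)^{2m}\big\}\le Cr^{2\alpha}=C\lambda^{-\alpha/m}.$$
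Finally, $\hat T^{-1}-(T^*)^{-1}=\nabla w$, and strong convexity gives $|\hat T-T^*|\le C|\nabla w\circ T^*|$. This proves (4.8). ∎

**Remark (the minimax rate).** Take $\lambda=n^{2m/(2\alpha+d-2)}$. Since $2\alpha-2>2m$, condition (4.7) holds for large $n$ and all $t$ up to a positive power of $n$. For $d\ge3$, the right side of (4.8) is then at most
$$C\,t\,n^{-2\alpha/(2\alpha+d-2)}.$$
This is the rate in the minimax lower bound of [5], which plug-in estimators attain on the torus [7]. For $d=2$ the bound is $Ct\log n/n$.

We now return to the symmetric loss over invertible maps.

**Corollary 4.5.** *In the setting of Theorem 4.4, the following holds with probability at least $1-10e^{-t}$. The loss $\mathcal J$ attains its minimum over diffeomorphisms, and every local minimizer $T$ is global. The values $T(x_i)$ and $T^{-1}(z_j)$ are the same for all minimizers, and*
$$\frac1N\sum_i\mathrm{dist}(Tx_i,T^*x_i)^2+\frac1{N'}\sum_j\mathrm{dist}\big(T^{-1}z_j,(T^*)^{-1}z_j\big)^2\le C\Big(\lambda^{-\alpha/m}+\frac{t\,v_\lambda}n\Big).$$

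*Proof.* Apply Theorem 4.4 to $L$ and $L'$, with minimizers $\hat{\mathbf y}$ and $\hat{\mathbf y}'$. Every diffeomorphism satisfies $\mathcal J\ge\min L+\min L'$. By Lemma 3.2, a local minimizer has $Tx_i=\hat y_i$ and $T^{-1}z_j=\hat y_j'$. It therefore attains this bound and satisfies the error estimate.

It remains to prove existence. The $\hat y_i$ are distinct in $\Omega$ because $\hat T$ is injective. If $\hat y_i=z_j$ for some $i,j$, then $\mathbf x$ lies in the image under $G$ of a null set, which has probability zero. The same holds in the backward direction. So $(\mathbf x,\hat{\mathbf y}')$ and $(\hat{\mathbf y},\mathbf z)$ are both lists of distinct points. Since $d\ge2$, some diffeomorphism sends the first list to the second. ∎

The next result shows that local methods find the minimizer.

**Corollary 4.6.** *On the event of Theorem 4.4, up to a null set, the following statements hold.*

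1. *For $0<\gamma<1/N$, the iteration $\mathbf y\leftarrow\mathbf y-\gamma N\nabla L(\mathbf y)$ converges to $\hat{\mathbf y}$ from almost every starting point in $\{L\le\bar L\}$.*
2. *Perturbed gradient descent [18], started at $\mathbf y=\mathbf x$, returns after $\mathrm{poly}(N,t)$ steps a configuration that satisfies (4.8). This holds with probability at least $1-e^{-t}$ over the perturbations.*

*Proof.* The function $NL$ has $N$-Lipschitz gradient and $N$-Lipschitz Hessian.

For assertion 1, Sard's theorem shows that $\mathbf x$ is almost surely a regular value of $G$. The compact set $\{L\le\bar L\}$ then contains finitely many critical points. The iterates stay in this set, their increments tend to zero, and their limit points are critical. Hence they converge. By [17], for a step size below the reciprocal of the gradient's Lipschitz constant, only a null set of starting points converges to a critical point with a negative Hessian eigenvalue. Any other limit is $0$-stable and equals $\hat{\mathbf y}$.

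For assertion 2 we use [18, Theorem 3]. Let $f$ on $\mathbb R^D$ have $\ell$-Lipschitz gradient, $K$-Lipschitz Hessian and initial optimality gap at most $\Gamma$, and let $\varepsilon\le\ell^2/K$. With probability at least $1-\beta$, the algorithm stops within
$$O\big(\ell\,\Gamma\varepsilon^{-2}\log^4(D\ell\,\Gamma/(\varepsilon^2\beta))\big)$$
steps at a point where $|\nabla f|\le\varepsilon$ and $\nabla^2f\succeq-\sqrt{K\varepsilon}\,I$. By its stopping rule, the value there does not exceed the initial value.

Take $f=NL$, $\ell=K=N$, $\Gamma=CN^2$, $\varepsilon=N^{-13}$ and $\beta=e^{-t}$. The output is $N^{-6}$-stable, so its root mean square distance to $\hat{\mathbf y}$ is $O(N^{-6})$. Since $k\in C^3$, its function $\psi$ differs from $\hat\psi$ by $O(N^{-5})$ in $C^2$. Hence (4.8) persists. ∎

## 5. Ablation Examples

### 5.1. The choice of kernel

Theorem 4.2 fails for the periodic Gaussian kernel, with Fourier coefficients $e^{-a|\xi|^2}$, for every $a>0$. The counterexample consists of two interlaced combs that are displaced in opposite directions.

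Let $q=\hat q$ be uniform. For large $\lambda$, put
$$K=\Big\lfloor\sqrt{\tfrac{\log\lambda}{2a}}\Big\rfloor,\qquad\Lambda=\lambda e^{-aK^2}\ge\sqrt\lambda,\qquad\theta=\arccos\frac1{16\pi K\Lambda}.$$
Let the first coordinate of the outputs range over the $2K$ points $(j\pm\theta/2\pi)/K$, and let the other coordinates range over a regular grid. If this grid is fine enough, then $\lambda/N\to0$ and, up to $o(1)$ in $C^2$,
$$u(y)=2\lambda\sum_{l\ge1}e^{-al^2K^2}\cos(l\theta)\cos(2\pi lKy^{(1)}).$$

The terms with $l\ge2$ have total $C^2$ norm at most $\lambda^{-1+o(1)}$. The first term is $\cos(2\pi Ky^{(1)})/(8\pi K)$. At the outputs, its first derivative is $\mp\frac14\sin\theta$ and its second derivative is $-1/(32\Lambda)$. Hence
$$\nabla u(y_i)=\mp\tfrac14e_1+o(1),\qquad D^2\psi(y_i)=I+o(1).$$

Define the source points by $x_i=\nabla\psi(y_i)$. The block matrix $(-D^2k(y_i-y_j))_{ij}$ is positive semidefinite. By (3.1), $\mathbf y$ is therefore a strict local minimizer. The penalty $\frac\lambda2\mathrm{MMD}^2(\mu,q)=\frac12\int u\,d\mu$ tends to zero, so $\mathbf y$ is $0$-stable.

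The measure $\hat p$ is invariant under translation by $e_1/K$ and under the grid translations. It thus converges to $q$, and the optimal cost tends to $0$. The transport cost of $\mathbf y$ tends instead to $1/32$.

### 5.2. The penalty weight

Some upper bound on $\lambda$ is necessary. Fix the samples, with $N=N'$ and distinct $z_j$. As $\lambda\to\infty$, $L/\lambda$ converges locally uniformly to $\frac12\mathrm{MMD}^2(\mu,\hat q)$. This limit vanishes exactly at the lifts of permutations of $\mathbf z$, which are isolated points. Hence, for large $\lambda$, a small ball around the nearest lift of each permutation contains a local minimizer of $L$. There are then at least $N!$ configurations that are $0$-stable, whereas there is exactly one in the setting of Theorem 4.4.

## 6. Conclusions

For a suitable Matérn kernel and penalty weight, minimizing the transport cost plus the squared MMD is a nonconvex problem that local methods solve globally. For smooth positive densities, the solution estimates the optimal map and its inverse at the minimax rate, up to a logarithm in dimension two. Convexity of the potential is never imposed. It follows from second-order stationarity. The examples show that both the kernel and the weight affect this conclusion.

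The results have three limitations. They are proved on the torus, for a smooth positive target. The constants depend on the dimension, and some come from compactness arguments and are not explicit. Finally, the optimization is over outputs or over all diffeomorphisms. The conclusions pass to a local minimizer in the weights of a network when the map from weights to outputs is open there, but we do not analyze a particular architecture.
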